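# The Price of Empirical Bayes in the PAC-Bayesian Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extends the PAC-Bayesian theorem [14, 17] for binary classification to priors selected on the $n$ training examples from an arbitrary fixed family. For error bounds below $1/2$, and up to $O(\log n)$, the log Shtarkov sum of the family on $3n$ inputs is a sufficient penalty. The same quantity on the $n$ training inputs is necessary, if the penalty ignores the labels and is valid at every confidence level. For Gaussian process priors with $d$ hyperparameters, composed of constant, linear and standard radial kernels of fixed shape, the penalty is $O(d\log n)$ with no bound on hyperparameters or inputs.

## 1 A PAC-Bayesian theorem for empirical Bayes

The PAC-Bayesian theorem of McAllester [14] requires the prior to be fixed in advance, while most Bayesian classifiers fit their prior to the training data. Seeger [17] points out this conflict, and concludes that the theorem excludes empirical Bayes once the free parameters range over an infinite set. We show that one quantity governs the cost of admitting it, for every family of priors. The relative entropy form of the theorem and the coefficient one on its complexity term are both preserved.

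Let $\mathcal C$ be a space of concepts, each assigning a label $c(x)\in\{-1,+1\}$ to an input $x$. Examples $z=(x,t)$ come from an unknown distribution $D$, and the loss is $l(c,z)=\mathrm I_{\{c(x)\ne t\}}$. Let $z_1,z_2,\dots$ be i.i.d. from $D$. The *sample* is $S=(z_1,\dots,z_n)$, and $x_{n+1},x_{n+2},\dots$ serve as *unlabeled inputs*. We write $l(c)$ for the expected loss, $\hat l(c)$ for the empirical loss on $S$, and $l(Q)$, $\hat l(Q)$ for their averages under a *posterior* $Q$. Relative entropy is denoted by $\mathrm D[Q\,\|\,P]$, and

$$\mathrm D_{\rm Ber}[q\,\|\,p]=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$

Since our main interest is in upper bounds below chance level, we put

$$\phi(q,l)=\mathrm D_{\rm Ber}[q\,\|\,\min\{l,1/2\}]\quad\text{if } q<\min\{l,1/2\},$$

and $\phi(q,l)=0$ otherwise.

In place of a single prior, we fix a family $\mathcal P$ of priors over $\mathcal C$. For inputs $\boldsymbol x=(x_1,\dots,x_N)$ and a labeling $y\in\{-1,+1\}^N$, the *evidence* is $P(y\mid\boldsymbol x)=\Pr_{c\sim P}\{c(x_i)=y_i\text{ for all }i\}$. Define¹

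$$P^*(y\mid\boldsymbol x)=\sup_{P\in\mathcal P}P(y\mid\boldsymbol x),\qquad \mathcal N_N=\mathcal N(x_1,\dots,x_N)=\sum_yP^*(y\mid\boldsymbol x).$$

This is the *Shtarkov sum* of universal coding [18]. It equals $1$ for a single prior and is at most $|\mathcal P|$ for a finite family. For a family of point masses, it counts dichotomies. It is symmetric in the inputs, and

$$1\le\mathcal N_N\le\mathcal N_{N+1}\le2\mathcal N_N,\tag{1}$$

because the evidence of a labeling is the sum of the evidences of its two extensions.

Earlier treatments of learned priors restrict the parameters to a grid [16] or a bounded set [21], reserve part of the sample [1], or require the selection to be differentially private [5]. Grünwald and Mehta [7] connect Shtarkov sums with PAC-Bayesian bounds on the excess risk. Their sums are formed from loss-tilted versions of the data distribution.

Closest to our upper bound are the exchangeable priors of Catoni [4], developed further in [8]. The normalized weights $P^*/\mathcal N_{n+m}$ form such a prior on the labelings of $n+m$ points. However, arguments of this type (see also [11, 13]) compare $\hat l$ with the error on the pooled points rather than with $l$. For small deviations, this multiplies the whole complexity term, $\mathrm D[Q\,\|\,P]$ included, by about $1+n/m$ or more. Reducing that loss to an additive constant can take $m$ of order $n^2$. The following theorem has no such factor already at $m=2n$, which is what allows it to meet the lower bounds of section 1.1.

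**Theorem 1 (PAC-Bayesian theorem for empirical Bayes)** *Fix $D$, $\mathcal P$, integers $n\ge1$, $m\ge0$, and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$ and $m$ unlabeled inputs,*

$$n\,\mathrm D_{\rm Ber}[\hat l(Q)\,\|\,p]\le\mathrm D[Q\,\|\,P]+\log\mathcal N_{n+m}+\log\frac{15\,n^{3/2}(m+1)}{\delta}\tag{2}$$

*for all $P\in\mathcal P$, all $Q$, and all $p<1$ such that $\hat l(Q)<p\le l(Q)$ and $n(p-\hat l(Q))\le mp(1-p)$. In particular, with probability at least $1-\delta$, for all $P\in\mathcal P$ and all $Q$,*

$$n\,\phi(\hat l(Q),l(Q))\le\mathrm D[Q\,\|\,P]+\log\mathcal N_{3n}+\log\frac{45\,n^{5/2}}{\delta}.\tag{3}$$

*The last statement also holds with $\log\mathrm E[\mathcal N_{3n}]$ in place of $\log\mathcal N_{3n}$.*

Both $P$ and $Q$ may be selected by any procedure, using all the data. The right-hand side of (3) is observable. If $\mathcal N_{3n}$ can be bounded uniformly over the inputs, as in section 1.2, no unlabeled inputs need to be collected. For example, if $Q$ is $P$ conditioned on the training labels, then $\hat l(Q)=0$ and $\mathrm D[Q\,\|\,P]$ is the negative log evidence. In this case, maximizing the evidence over $\mathcal P$ minimizes a valid bound on $l(Q)$.

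The proof has two steps: a change of measure, and an exponential moment bound which is uniform over $\mathcal P$. For $a\ge b>0$, define

$$F_{a,b}(q,l)=n(1-q)\log a+nq\log b-a(1-l)-bl-\log n!,$$

$$Z_{a,b}=\sup_{P\in\mathcal P}\mathrm E_{c\sim P}\left[e^{F_{a,b}(\hat l(c),l(c))}\right].$$

The function $F_{a,b}$ is affine in $(q,l)$ and nondecreasing in $l$. For bounded $f$, we have the inequality $\mathrm E_Q[f]\le\mathrm D[Q\,\|\,P]+\log\mathrm E_P[e^f]$ on which the proof in [17] rests. Hence, for all $P\in\mathcal P$, all $Q$ and all $p\le l(Q)$,

$$F_{a,b}(\hat l(Q),p)\le\mathrm D[Q\,\|\,P]+\log Z_{a,b}.\tag{4}$$

It remains to control $Z_{a,b}$. The supremum prevents us from exchanging the averages over $S$ and $c$, and $l(c)$ is not determined by the labels $c$ assigns to finitely many points. We use a ghost sample consisting only of errors of $c$, a device employed by Høgsgaard [10] and by Hanneke and Kontorovich [9] for consistent large margin classifiers. Giving this sample a Poisson size cancels $l(c)$ exactly.

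**Lemma 1** *Let $\omega_N=\omega(x_1,\dots,x_N)\in(0,1]$ be measurable, symmetric, and nonincreasing when an input is added. Let $U$ and $V$ be Poisson variables with means $a-b$ and $a$, independent of the data. Then*

$$\mathrm E[Z_{a,b}\,\omega_{n+U}]\le\mathrm E[\mathcal N_V\,\omega_V].$$

To prove this, let $v\in\{0,1\}^N$ and write $P^*_v=P^*(y\mid x_1,\dots,x_N)$, where $y_i=(-1)^{v_i}t_i$. Under any $P\in\mathcal P$, the probability that $c$ errs on exactly those examples with $v_i=1$ is at most $P_v^*$. By exchangeability, $\mathrm E[\omega_NP^*_v]$ depends only on $N$ and on the number $k=|v|$ of ones. Call it $w_{N,k}$. Since $\sum_vP^*_v=\mathcal N_N$,

$$\sum_{k=0}^N\binom Nk w_{N,k}=\mathrm E[\mathcal N_N\,\omega_N].\tag{5}$$

Fix $S$ and $c$, and let $\bar\omega=\mathrm E[\omega_{n+U}\mid S]$, which does not depend on $c$. Among the $U$ additional examples, those misclassified by $c$ form a Poisson process with intensity $(a-b)\,l(c,z)\,dD(z)$. Deleting the others cannot decrease $\omega$, so

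$$\bar\omega\le e^{-(a-b)l(c)}\sum_{j\ge0}\frac{(a-b)^j}{j!}\,\mathrm E\left[\omega_{n+j}\prod_{s=1}^jl(c,z_{n+s})\;\Big|\;S\right].$$

If $c$ makes $i$ errors on $S$, then

$$e^{F_{a,b}(\hat l(c),l(c))}=e^{-a}\,e^{(a-b)l(c)}\,\frac{a^{n-i}b^i}{n!}.$$

Multiplying the last two displays eliminates $l(c)$ on the right. Each remaining term depends on $c$ only through its errors on $z_1,\dots,z_{n+j}$. We average over $c\sim P$, bound the probability of each error pattern by the corresponding $P^*$, and take the supremum over $P$:

$$Z_{a,b}\,\bar\omega\le e^{-a}\sum_{j\ge0}\sum_{v\in\{0,1\}^n}\frac{(a-b)^ja^{n-|v|}b^{|v|}}{n!\,j!}\,\mathrm E\left[\omega_{n+j}P^*_{(v,1,\dots,1)}\mid S\right].\tag{6}$$

Here, $j$ ones are appended to $v$. Take the expectation over $S$, group the terms by $i=|v|$, and substitute $N=n+j$, $k=i+j$. Because

$$\binom ni\frac1{n!\,j!}=\frac1{N!}\binom Nk\binom kj,$$

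we obtain, with $j=N-n$,

$$\mathrm E[Z_{a,b}\,\omega_{n+U}]\le\sum_{N\ge n}\frac{e^{-a}}{N!}\sum_{k=j}^N\binom Nk w_{N,k}\,a^{N-k}\left[\binom kj(a-b)^jb^{k-j}\right].$$

The bracket is one term in the binomial expansion of $((a-b)+b)^k$, so it is at most $a^k$. The lemma now follows from (5).

We return to the theorem. Apply the lemma with $\omega=1/\mathcal N$ and integers $a,b$ such that $1\le b\le n$ and $0\le a-b\le m$. A Poisson variable with integer mean is at most its mean with probability at least $1/2$ [19]. Thus $\Pr\{U\le m\}\ge1/2$, and (1) gives

$$\mathrm E[Z_{a,b}/\mathcal N_{n+m}]\le2.$$

There are $n(m+1)$ such pairs. By Markov's inequality and a union bound, with probability at least $1-\delta$ they all satisfy

$$Z_{a,b}\le2n(m+1)\,\mathcal N_{n+m}/\delta.\tag{7}$$

Suppose that (7) holds. Take $P,Q,p$ as in the theorem, write $q=\hat l(Q)$, and set

$$a_0=\frac{n(1-q)}{1-p},\qquad b_0=\frac{nq}p,\qquad a=\lceil a_0\rceil,\qquad b=\lfloor b_0\rfloor+1.$$

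Since $b_0<n<a_0$, we have $1\le b\le n<a$. Also,

$$a-b<a_0-b_0+1=\frac{n(p-q)}{p(1-p)}+1\le m+1,$$

so $(a,b)$ is one of our pairs. With the convention $0\log0=0$, direct substitution gives

$$F_{a_0,b_0}(q,p)=n\,\mathrm D_{\rm Ber}[q\,\|\,p]+\log\frac{n^ne^{-n}}{n!}.$$

Passing from $(a_0,b_0)$ to $(a,b)$ does not decrease the logarithmic terms of $F$, and decreases the linear terms by at most $1$. As $n!\le e\sqrt n\,n^ne^{-n}$,

$$F_{a,b}(q,p)\ge n\,\mathrm D_{\rm Ber}[q\,\|\,p]-\log(e^2\sqrt n).$$

Together with (4), (7) and $2e^2<15$, this proves (2). For (3), take $m=2n$ and $p=\min\{l(Q),1/2\}$. If $q\ge p$ there is nothing to prove, and otherwise $n(p-q)\le np\le2np(1-p)$.

For the last assertion, note that $p\le1/2$ implies $a\le2n$, so only the $n^2$ pairs with $1\le b\le n<a\le2n$ are needed. The lemma with $\omega=1$, together with (1), yields

$$\mathrm E[Z_{a,b}]\le\mathrm E[\mathcal N_{3n}]\left(1+\mathrm E[2^{V-3n}]\right)=\mathrm E[\mathcal N_{3n}]\,(1+e^a8^{-n})\le2\,\mathrm E[\mathcal N_{3n}].$$

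The rest of the argument is unchanged, and theorem 1 is proved.

The additional inputs cannot be dispensed with. Let the inputs be uniform on $[0,1]$, with all labels $+1$. Let $c_+\equiv+1$, and for a finite set $T$ let $c_T$ equal $+1$ exactly on $T$. Fix $N\ge1$ and consider the priors $P_T$ with mass $2^{-N}$ on $c_T$ and the rest on $c_+$. This family has $\mathcal N_N\le2$. If $T$ is the set of training inputs and $Q$ is uniform on $\{c_+,c_T\}$, then

$$n\,\phi(\hat l(Q),l(Q))=n\log2,\qquad\mathrm D[Q\,\|\,P_T]\le\tfrac N2\log2.$$

So (3) fails by a term linear in $n$ if $3n$ is replaced by $\gamma n$ with $\gamma<2$.

### 1.1 Lower bounds

The Shtarkov sum is needed for each family and each input distribution separately. Part (a) of the next theorem concerns bounds which, like (3), hold for all $\delta$, and its proof uses very small values of $\delta$. For a particular family at one fixed $\delta$, a smaller penalty may suffice. Part (b) shows that, for nonatomic inputs, such a saving is lost as soon as a suitable fixed component, with no free parameters, is attached to the priors.

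**Theorem 2** *Let $\mathcal P$ be any family and $\mu$ any input distribution. Let $D$ have inputs from $\mu$ and labels which are independent fair signs.*

*(a) Let $r\ge0$ be a measurable function of the training inputs and any number of unlabeled inputs. Suppose that for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$n\,\phi(\hat l(Q),l(Q))\le\mathrm D[Q\,\|\,P]+r+\log\delta^{-1}\quad\text{for all }P\in\mathcal P\text{ and all }Q.\tag{8}$$

*Then $\mathrm E[\mathcal N_ne^{-r}]\le n+1$. Hence, for each $\eta\in(0,1)$, we have $r\ge\log\mathcal N_n-\log((n+1)/\eta)$ with probability at least $1-\eta$.*

*(b) Suppose that $\mu$ is nonatomic. There is a distribution $P_0$ on finitely many classifiers $\sigma$, not depending on the sample, with the following property. Let the pair $(c,\sigma)$ predict $c(x)\sigma(x)$. The family $\{P\otimes P_0:P\in\mathcal P\}$ has Shtarkov sums no larger than those of $\mathcal P$. Yet, with probability at least $1-1/n$, some $P\in\mathcal P$ and $Q$ satisfy*

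$$n\,\phi(\hat l(Q),l(Q))\ge\mathrm D[Q\,\|\,P\otimes P_0]+\log\mathcal N_n-\log(16n^3),$$

*where $\mathcal N_n$ is the Shtarkov sum of $\mathcal P$.*

Under this $D$, every concept has expected loss $1/2$. Any posterior with $\hat l(Q)=0$ therefore has $\phi=\log2$. Write $\boldsymbol x$ and $\boldsymbol t$ for the training inputs and labels.

For (a), condition any $P$ with $P(\boldsymbol t\mid\boldsymbol x)>0$ on the training labels. The resulting $Q$ has $\hat l(Q)=0$ and $\mathrm D[Q\,\|\,P]=-\log P(\boldsymbol t\mid\boldsymbol x)$. Thus (8) implies that

$$X=2^nP^*(\boldsymbol t\mid\boldsymbol x)\,e^{-r}$$

satisfies $\Pr\{X>u\}\le1/u$ for all $u>1$. Since $X\le2^n$, integration gives $\mathrm E[X]\le1+n\log2$. Averaging over the labels first gives $\mathrm E[X]=\mathrm E[\mathcal N_ne^{-r}]$. Markov's inequality yields the second claim.

For (b), the claim about Shtarkov sums holds for every $P_0$, because multiplication by $\sigma$ permutes the labelings:

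$$\sum_y\sup_P\mathrm E_{\sigma\sim P_0}\left[P(y\sigma\mid\boldsymbol x)\right]\le\mathrm E_{\sigma\sim P_0}\Big[\sum_yP^*(y\sigma\mid\boldsymbol x)\Big]=\mathcal N(\boldsymbol x).$$

To construct $P_0$, split the input space into $n^3$ cells of equal probability. The training inputs lie in distinct cells except with probability $1/(2n)$. Let $J=n2^n$, and draw $\sigma_1,\dots,\sigma_J$ independently, each assigning independent fair signs to the cells. Give $\sigma_j$ weight proportional to $1/j$. Since $\sum_{j\le J}1/j\le2n$, this weight is at least $1/(2nj)$.

Fix a sample with inputs in distinct cells, and order the values $P^*(y\mid\boldsymbol x)$ as $p_1\ge\dots\ge p_{2^n}$. As $\sum_{k\le2^n}1/k\le n+1$, some $k$ satisfies $kp_k\ge\mathcal N_n/(n+1)$. The labelings $y^j=(t_i\sigma_j(x_i))_{i\le n}$ are independent and uniform. Except with probability $e^{-n}\le1/(2n)$, one of the top $k$ labelings therefore occurs as $y^j$ for some $j\le\lceil n2^n/k\rceil$. This index is at most $J$ and at most $2n2^n/k$.

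Choose $P$ with $P(y^j\mid\boldsymbol x)\ge p_k/2$. Let $Q$ fix $\sigma=\sigma_j$ and draw $c$ from $P$ conditioned on $y^j$. Then $\hat l(Q)=0$, and

$$\mathrm D[Q\,\|\,P\otimes P_0]\le\log\frac{4nj}{p_k}\le\log\frac{8n^22^n}{kp_k}\le n\log2-\log\mathcal N_n+\log(16n^3).$$

The failure probability, over the sample and the $\sigma_j$ together, is at most $1/n$. Some fixed choice of the $\sigma_j$ does at least as well, which proves theorem 2.

Theorems 1 and 2(a) combine into a criterion for when empirical Bayes is affordable.

**Corollary 1** *Let $r_n$ be the infimum of the constants $r\ge0$ such that (8) holds with probability at least $1-\delta$, for every $\delta$ and every $D$ with input distribution $\mu$. Then*

$$\log\mathrm E[\mathcal N_n]-\log(n+1)\;\le\;r_n\;\le\;\log\mathrm E[\mathcal N_{3n}]+\log(45n^{5/2}).$$

*In particular, $r_n=O(\log n)$ if and only if $\mathrm E[\mathcal N_n]$ grows at most polynomially, and $r_n=o(n)$ if and only if it grows subexponentially.*

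### 1.2 Gaussian process classifiers

Let the inputs lie in a Euclidean space, and let $c=\operatorname{sgn}f$, with $\operatorname{sgn}0=-1$. Under $P_\theta$, the function $f$ is a Gaussian process with mean $h_\theta$ and kernel $k_\theta$. The hyperparameters range over an arbitrary set $\Theta\subset\mathbb R^d$, $d\ge1$.

We call the family *standard* if $h_\theta(x)$ is affine in $\theta$ and continuous in $x$, if $k_\theta(x,x)>0$ throughout, and if $k_\theta$ is a fixed expression in sums and products of *base kernels*

$$s(\theta),\qquad x^TA(\theta)x',\qquad g\left((x-x')^TA(\theta)(x-x')\right).$$

Each base kernel has its own $s$ or $A$, which is affine in $\theta$ and nonnegative or positive semidefinite on $\Theta$. Each radial *profile* $g$ is fixed and has the form

$$g(u)=\mathrm E[e^{-uT}],\qquad T>0,\qquad\kappa=\mathrm E[T^\alpha+T^{-\alpha}]<\infty\ \text{ for some }\alpha\in(0,1].$$

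This includes the squared exponential, Matérn and rational quadratic profiles, for which $T$ is constant, inverse gamma and gamma respectively. Amplitudes, separate length scales and full metric matrices can all be learned.²

**Theorem 3** *For a standard family, any $N\ge1$ and any inputs $x_1,\dots,x_N$,*

$$\log\mathcal N_N\le13\,d\log N+Cd,$$

*where $C$ depends only on the number of base kernels in the expression and on their profiles. Consequently, for any $D$, with probability at least $1-\delta$ over $S$, for all $\theta\in\Theta$ and all $Q$,*

$$n\,\phi(\hat l(Q),l(Q))\le\mathrm D[Q\,\|\,P_\theta]+13\,d\log(3n)+Cd+\log\frac{45\,n^{5/2}}\delta.\tag{9}$$

No range for $\theta$, bound on the inputs or minimum noise level is assumed. If $Q$ is Gaussian, the Bayes classifier $\operatorname{sgn}\mathrm E_Q[f]$ has error at most $2\,l(Q)$ ([17], section 1.1), so it is covered as well. The constants are not optimized, and a grid will give smaller numbers when a suitable range is known beforehand.

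The difficulty is that $\mathcal N_N$ adds up $2^N$ orthant probabilities of possibly singular Gaussians. We approximate each to accuracy $2^{-N}$, and a net of hyperparameters this fine would cost order $dN$. We use instead that exponential accuracy needs only polynomial *degree*. Bounding complexity through algebraic approximations is in the spirit of [2]. We rely on two classical results.

* *Warren's bound* ([20], in the form of [6]). A list of $s\ge d$ polynomials of degree at most $\Delta\ge1$ in $d$ real variables realizes at most $(8e\Delta s/d)^d$ sign vectors in $\{-1,0,+1\}^s$. By padding the list, the number is at most $(22s\Delta)^d$ for every $s\ge1$.
* *Newman's theorem* [15]. For even $k>4$, there is a ratio $R$ of polynomials of degree at most $k$, with denominator positive on $[0,1]$, such that $|R(u)-\sqrt u|\le3e^{-\sqrt k}$ on $[0,1]$. This is his even approximation of $|x|$, written in $u=x^2$.

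**Lemma 2** *Let $(f(x_i))_{i\le N}$ be Gaussian with mean $h(\theta)$ and covariance $K(\theta)$, where $K_{ii}>0$. Suppose that $\Theta$ splits into $M$ pieces such that, on each piece, the $h_i$ are polynomials in $\theta$ of degree at most $\Delta\ge1$, and a symmetric matrix $\tilde K$ of such polynomials satisfies*

$$|\tilde K_{ij}-K_{ij}|\le2^{-18N}\sqrt{K_{ii}K_{jj}}.\tag{10}$$

*Then $\mathcal N_N\le1+M\,(2\cdot10^5N^8\Delta^2)^d$.*

For the proof, put $\varepsilon=2^{-8N}$. If $Y$ is Gaussian with $\mathrm E[Y^2]=1$, and $\mathrm E[(Y-Y')^2]\le\varepsilon^2$, then

$$\Pr\{\operatorname{sgn}Y\ne\operatorname{sgn}Y'\}\le\Pr\{|Y|\le\sqrt\varepsilon\}+\Pr\{|Y-Y'|\ge\sqrt\varepsilon\}\le3\sqrt\varepsilon.\tag{11}$$

Indeed, the second probability is at most $\varepsilon$. For the first, the density of $Y$ is at most $1$ on $[-1/16,1/16]$, because either its variance is at least $1/2$ or its mean is at distance more than $1/2$ from this interval.

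We first replace $K$ by a positive definite polynomial matrix. On a given piece, let

$$\eta=N2^{-18N},\qquad K'=\tilde K+2\eta\operatorname{diag}\tilde K.$$

After scaling row and column $i$ by $K_{ii}^{-1/2}$, the matrix $\tilde K-K$ has spectral norm at most $\eta$, and the diagonal of $\tilde K$ lies in $[3/4,5/4]$. The scaled $K'-K$ thus has its spectrum in $[\eta/2,4\eta]$. In particular, $K'$ is positive definite. Adding independent centered Gaussian noise of covariance $K'-K$ to the vector $f_i=f(x_i)$ gives a Gaussian vector $f'$ with mean $h$ and covariance $K'$, and

$$\mathrm E[(f'_i-f_i)^2]\le4\eta K_{ii}\le\varepsilon^2\,\mathrm E[f_i^2].\tag{12}$$

Next, we generate $f'$ from noise which does not depend on $\theta$. For $1\le j\le i$, let $G_{ij}$ be the minor of $K'$ with rows $1,\dots,j-1,i$ and columns $1,\dots,j$. Put $G_{00}=1$ and $v_i=h_i^2+K'_{ii}$. The Cholesky factorization of $K'$ gives

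$$Y_i:=\frac{f'_i}{\sqrt{v_i}}=\sum_{j=0}^ia_{ij}\xi_j,\qquad a_{i0}=\frac{h_i}{\sqrt{v_i}},\qquad a_{ij}=\frac{G_{ij}}{\sqrt{G_{j-1,j-1}\,G_{jj}\,v_i}}\quad(j\ge1),$$

where $\xi_0=1$ and $\xi_1,\dots,\xi_N$ are independent standard normal. We have $\sum_ja_{ij}^2=1$. Each $a_{ij}^2$ is a ratio of polynomials in $\theta$ of degree at most $3N\Delta$, with positive denominator. Take $R$ from Newman's theorem with $k=64N^2$, and define

$$Y'_i(\theta,\xi)=\sum_{j=0}^i\operatorname{sgn}(a_{ij})\,R(a_{ij}^2)\,\xi_j.$$

Then $\mathrm E[(Y_i-Y'_i)^2]\le9(N+1)e^{-16N}\le\varepsilon^2$. Apply (11) to this approximation and to (12), in each of the $N$ coordinates. Since $6N\sqrt\varepsilon\le2^{-N}$,

$$P_\theta(y\mid\boldsymbol x)\le\Pr_\xi\{\operatorname{sgn}Y'(\theta,\xi)=y\}+2^{-N}.$$

Choose any $\theta_y\in\Theta$ for each $y$, and sum over $y$. For fixed $\xi$, the number of $y$ with $\operatorname{sgn}Y'(\theta_y,\xi)=y$ cannot exceed the number of sign vectors attained as $\theta$ varies. Therefore

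$$\mathcal N_N\le1+\max_\xi\left|\{\operatorname{sgn}Y'(\theta,\xi):\theta\in\Theta\}\right|.$$

Fix $\xi$ and one piece. The signs of the $a_{ij}$ are determined by at most $N^2$ polynomials of degree at most $N\Delta$, namely the $h_i$ and the $G_{ij}$ with $j<i$. By Warren's bound, these cut the piece into at most $(22N^3\Delta)^d$ cells. On a cell, each $Y'_i$ is a ratio with positive denominator and with numerator of degree at most

$$(N+1)\cdot64N^2\cdot3N\Delta\le384N^4\Delta.$$

A second application of Warren's bound gives at most $(22\cdot384N^5\Delta)^d$ sign vectors per cell. As $22^2\cdot384<2\cdot10^5$, the lemma is proved.

To obtain theorem 3, we verify (10). Let $B$ be the number of base kernels, counted with repetitions, and let $\beta=18N+\lceil\log_2(2B)\rceil$. Each profile satisfies

$$1-g(u)\le\kappa u^\alpha,\qquad g(u)\le\kappa u^{-\alpha}.$$

With $\tau=\lceil(\beta+\log_2\kappa)/\alpha\rceil$, it is thus within $2^{-\beta}$ of $1$ for $u<2^{-\tau}$, and of $0$ for $u\ge2^\tau$. In between, use the intervals $[2^j,2^{j+1})$. The profile is analytic and bounded by $1$ on the right half-plane. Its $i$-th Taylor coefficient at the midpoint $u_0$ of such an interval is therefore at most $u_0^{-i}$ in modulus. As $|u-u_0|\le u_0/3$ on the interval, the Taylor polynomial of degree $\beta$ has error at most $2^{-\beta}$.

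For each radial base kernel and each pair of inputs, the choice of approximation depends on the signs of $2\tau+1=O(N)$ affine functions of $\theta$. This splits $\Theta$ into $M\le(C_1N^3)^d$ pieces. On each piece, substituting the approximations into the expression for $k_\theta$ gives a polynomial matrix $\tilde K$ of degree at most $\Delta=B\beta\le C_1N$. Here, $C_1$ depends only on $B$ and the profiles.

To bound the error, expand $k_\theta$ as a sum of products. Each product consists of a positive semidefinite kernel $\lambda$, which collects the constant and linear factors, and at most $B$ radial factors. The radial factors lie in $[0,1]$ and equal $1$ on the diagonal. Their product is perturbed by at most $(1+2^{-\beta})^B-1\le2^{-18N}$. By the Cauchy–Schwarz inequality,

$$|\tilde K_{ij}-K_{ij}|\le2^{-18N}\sum_\lambda\sqrt{\lambda(x_i,x_i)\,\lambda(x_j,x_j)}\le2^{-18N}\sqrt{K_{ii}K_{jj}}.$$

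Lemma 2 now gives $\mathcal N_N\le1+(2\cdot10^5C_1^3N^{13})^d$, and (9) follows from (3). This proves theorem 3.

We close with three observations. First, the order $d\log N$ cannot be improved for large $N$. Take zero mean and $k_\theta(x,x')=\exp(-\sum_k\theta_k(x_k-x'_k)^2)$ on $\mathbb R^d$, with $d\ge2$ and $\theta\in[0,\infty)^d$. Let $J=\lfloor N/(2d-2)\rfloor$. For $k<d$ and $1\le j\le J$, place a pair of inputs at $ie_d$ and $ie_d+\rho^{-j}e_k$, using a different integer $i$ for each pair. Set $\theta_d=\rho$ and $\theta_k=\rho^{2s_k+1}$, where $s_k\in\{0,\dots,J\}$.

As $\rho\to\infty$, different pairs become independent. The two signs in pair $(k,j)$ become independent if $j\le s_k$, and equal otherwise. Given a labeling, choose $s_k$ as the index of the last pair in group $k$ whose labels disagree, or $0$ if there is none. Within one group, the labelings with $s_k=0$ contribute $1$ to the sum, and those with each positive value of $s_k$ contribute $1/2$. Hence

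$$\sup_{\boldsymbol x}\mathcal N_N\ge(1+J/2)^{d-1}\ge\left(\frac N{4d}\right)^{d-1}.$$

Second, some condition on the kernel is necessary. The periodic kernel $\cos(\theta(x-x'))$ on $\mathbb R$, with $\theta\in\mathbb R$, describes $f(x)=\xi_1\cos\theta x+\xi_2\sin\theta x$. Inputs drawn from a density are almost surely linearly independent over the rationals. By Kronecker's theorem, we can then make each $\theta x_i$ arbitrarily close to $0$ or $\pi$ modulo $2\pi$, as we choose. Thus $P^*(y\mid\boldsymbol x)\ge1/2$ for every $y$, and $\mathcal N_n\ge2^{n-1}$. By corollary 1, learning this single frequency requires a penalty linear in $n$.

Third, no single prior can reproduce (9), whether it is hierarchical or a mixture over a grid. The phenomenon is related to the one found for thresholds by Livni and Moran [12]. Let $D_{a,s}$ be uniform on $[a,a+s]\cup[a+2s,a+3s]$, with label $-1$ on the first interval and $+1$ on the second.

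Under the centered squared exponential prior with length scale $s$, the probability of classifying both intervals correctly is a constant $p_0$ independent of $a$ and $s$. It is positive, because $k(\cdot,a+3s)-k(\cdot,a)$ lies in the reproducing kernel Hilbert space, hence in the support, and has strictly the correct signs. Conditioning on this event gives a posterior for which (9) certifies error $O(n^{-1}\log(n/\delta))$, uniformly in $a$ and $s$.

Now let $P_0$ be any prior on measurable classifiers. For each $c$ and almost every $a\in[0,1]$, Lebesgue's differentiation theorem shows that $l(c)\to1/2$ as $s\to0$. By dominated convergence, for every $L>0$ there are $a,s$ with $P_0\{l(c)\le2/5\}\le e^{-L}$. Any $Q$ with $l(Q)\le1/5$ puts mass at least $1/2$ on this event, so that

$$\mathrm D[Q\,\|\,P_0]\ge L/2-\log2.$$

At every sample size, a fixed prior thus has arbitrarily large complexity on some problem where choosing one length scale from the data costs $O(\log n)$.

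---

¹ We assume that $c(x)$ is jointly measurable and that $P^*(y\mid\cdot)$ is measurable, which is automatic for countable $\mathcal P$. If $Z_{a,b}$ is not measurable, replace it by the measurable upper bound given by (6). A statement holds with probability at least $1-\delta$ if it holds on a measurable event of that probability.

² These processes have continuous versions by Kolmogorov's criterion, so we may take $\mathcal C$ to be the continuous functions. Each $P_\theta(y\mid\cdot)$ is continuous, so $P^*(y\mid\cdot)$ is lower semicontinuous and hence measurable.
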